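# The Precision of Deep Neural Networks Under Random Neuron Crashes

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging $n$ copies of an unreliable neuron leaves an error of order $n^{-1/2}$. Further layers could correct this error, but their neurons crash as well. How much precision does one more layer buy? We answer this question for the sum of $d$ real numbers held by crashing neurons, when the readouts of the network are aggregated by a median. For ReLU networks with $L$ layers of width $n$, and $(C\log n)^L\le d\le n^{o(1)}$, the optimal error is $n^{-3L/2+O(1)}$, where the $O(1)$ does not depend on $L$. The optimal error in the gradient is $n^{-L/2+o(1)}$. The lower limit on $d$ is sharp up to the value of $C$, since for $d\le(c\log n)^L$ both errors vanish. The results hold for every crash probability in $(0,1)$, with unrestricted weights. The lower bounds follow from a property of all Lipschitz activations: a gradient that withstands crashes is close to a sparse combination of first-layer weight vectors.

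## 1 Introduction

A neuron adds real numbers produced by other neurons. When those neurons can crash, even this addition becomes a problem of reliable computation.

**Fault tolerance by averaging.** El-Mhamdi, Guerraoui, Kucharavy and Volodin [1] study networks whose neurons output zero independently with probability $p$. In their continuous limit, each layer of width $n$ adds a variance of order $p/n$ to the output. Their algorithm reaches error $\varepsilon$ with width of order $p/\varepsilon^2$, and takes a median of several networks to increase the confidence. In that analysis, precision comes from width, and layers are sources of noise.

**Research on random faults.** Reliable computation through redundancy goes back to von Neumann [2]. Zlokapa et al. [3] prove a threshold theorem for faulty neurons that evaluate Boolean formulas. They also protect a ReLU with concatenated median gates, at a depth that grows with the concatenation level. Manita et al. [4] prove universal approximation under dropout. Yao [5] obtains sharp accuracy exponents for edge dropout, and shows that a single readout needs order $\varepsilon^{-2}$ edges at any depth. A median of readouts is not subject to this obstruction. To our knowledge, the precision that it permits at a given depth has not been studied.

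**Contributions.** We show that the optimal error for a sum is $n^{-3L/2+O(1)}$. The exponent has two parts. Each layer gains $n^{1/2}$ by resending what the previous layer failed to deliver. It gains another factor $n$ by reading one more base-$n$ digit of each summand. We prove that these gains can be multiplied, and that no piecewise-linear activation improves the slope $3/2$. We also find the width at which the error becomes zero. The rate extends to fully connected networks with reliable inputs.

**Outline.** Section 2 fixes the model. Sections 3 and 4 give the lower bounds and the building blocks. Section 5 states the optimal rate, and Section 6 describes a network that attains it. All proofs are in the supplementary material. We write D, A, P and T for Definition, Assumption, Proposition and Theorem.

## 2 Definitions of Precision Under Crashes

**Notations.** We fix $p,\delta\in(0,1)$ and put $q=1-p$. The ReLU is $[z]_+=\max(z,0)$. Norms are Euclidean and logarithms are natural unless marked otherwise. Gradients are taken in the input $x$, with the crashes held fixed.

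**Definition 1 (Crashing network).** A network with $L$ layers, width $n$ and Lipschitz activation $\varphi$ computes
$$y_0=x,\qquad y_l=s_l\odot\varphi(W_ly_{l-1}+b_l)\quad(1\le l\le L),\qquad o=W_{L+1}y_L+b_{L+1}.$$
The survival indicators $s_l^i$ are independent $\mathrm{Be}(q)$ variables, independent of $x$. Each layer has at most $n$ neurons. The number of *readouts* $o_j$ is odd and at most $n$. The output is $F=\operatorname{median}_j o_j$.

As in [1], the linear readouts and the median are reliable. A median of independent networks is the block-diagonal case of D1.

**Definition 2 (Precision of a sum).** Let $x$ be uniform on $[0,1]^d$ and $f(x)=\sum_ix_i$. A network is *local* if each first-layer neuron reads at most one coordinate. Let $\varepsilon^*$ be the infimum of the $\varepsilon$ for which some local ReLU network with $L$ layers and width $n$ satisfies
$$\mathbb P_{x,s}\{|F-f|>\varepsilon\}\le\delta .$$
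Define $\varepsilon^*_\nabla$ in the same way with $\|\nabla F-\nabla f\|$.

**Interpretation.** Locality says that the summands are themselves held by crashing neurons, which may be replicated and recoded freely. Up to scaling, $f$ is the averaging example of [1, Section 4]. T2 removes locality.

**Assumption 1.** The depth $L$ is fixed, $n\to\infty$, and $d=n^{o(1)}$.

## 3 The Hardness of Precision

In this section, we show that a crashing layer can combine only about $\log n$ independent quantities to very high precision. For a target $\tau\in\mathbb R^d$ and a family $g$ of vectors, let $\operatorname{dist}_k(g)$ be the least distance from $\tau$ to the span of at most $k$ members of $g$. Throughout, $n\ge\max(d,2)$ and $\kappa=\lceil\kappa_0\log n\rceil$, where $\kappa_0$ is a sufficiently large constant depending only on $p$.

**Proposition 1 (One layer).** *Fix $\tau,g_1,\dots,g_n\in\mathbb R^d$, a matrix $W\in\mathbb R^{n\times n}$ and an integer $k\ge1$. Let $h_j=\sum_iW^{ji}s_ig_i$ with independent $s_i\sim\mathrm{Be}(q)$. With probability at least $1-n^{-3}$,*
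$$\operatorname{dist}_k(h)\ \ge\ \frac{\operatorname{dist}_{\kappa k}(g)}{3\sqrt{n\kappa k}}.$$

The $k$ vectors $h_j$ and their coefficients may be chosen after the crashes are seen, and no bound on $W$ is needed. We apply P1 once per layer, much as the switching lemma [6] is applied to Boolean circuits. Put
$$\eta=(9n)^{-L/2}\kappa^{-L(L+1)/4}.$$

**Proposition 2 (Stable gradients are sparse).** *Take any network of D1, an input with a density, and a measurable target $\tau=\tau(x)$. With probability at least $1-Ln^{-3}$,*
$$\min_j\|\nabla o_j-\tau\|\ \ge\ \eta\,\operatorname{dist}_{\kappa^L}(\text{rows of }W_1).$$

**Proposition 3 (Lower bounds for the sum).** *Let $d>\kappa^L$. In any local network, $\min_j\|\nabla o_j-\nabla f\|\ge\eta$ with probability at least $1-Ln^{-3}$. If $\varphi$ is piecewise linear with $m$ pieces, then also*
$$\mathbb P\{\min_j|o_j-f|\le\varepsilon\}\ \le\ Ln^{-3}+4nd^{3/2}(mn)^L\varepsilon/\eta .$$

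These bounds remain true if the median is replaced by an oracle that picks the best readout.

## 4 Computing With Crashing Neurons

In this section, we give three ReLU constructions. They store numbers as follows.

**Definition 3 (Wire).** A *copy* is a nonnegative weighted sum of neurons of one layer. A *wire* is a list of identical copies built on disjoint neurons. It *carries* $u$ if, before that layer crashes, each copy equals $u$ and has at most one nonzero neuron.

Crashes therefore leave each copy either intact or zero.

**Proposition 4 (Exact sums).** *For all $d$ and $L$, there is a local ReLU network with $L$ layers and width $\exp\big(O_p(d^{1/L}+\log(dL/\delta))\big)$ such that $F\equiv f$ on $[0,1]^d$ with probability at least $1-\delta$.*

**Proposition 5 (Resending residuals).** *Under A1, there is a local ReLU network with $L$ layers and width $n$ such that, with probability $1-o(1)$,*
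$$F(x)=\sum_i(1-\rho_i)x_i\quad\text{on }(0,1]^d,\qquad 0<\rho_i\le n^{-L/2+o(1)}.$$
*The numbers $\rho_i$ depend only on the crashes.*

This is classical iterative refinement, with one refinement per layer.

**Proposition 6 (Reading digits).** *Fix $\ell$. Let $B\le n$ be a power of two and let $x$ be uniform on $[0,1]$. There is a ReLU network with $\ell+3$ layers and width $B(\log n)^{O(1)}$ whose last layer, with probability $1-O(1/n)$, has wires carrying the complements of the first $\ell\log_2B$ bits of $x$.*

Without crashes, this is the bit-extraction technique of [7]. A sawtooth with $B$ teeth, however, relies on cancellations among $B$ neurons, which crashes destroy. We store the number as a ratio instead, and let the last active neuron dominate all the others.

## 5 The Optimal Rate

We can now state the main result.

**Theorem 1.** *There are constants $0<c<C$, depending only on $p$, such that the following holds under A1.*

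*(a) If $d\ge(C\log n)^L$, then*
$$n^{-3L/2-1-o(1)}\le\varepsilon^*\le n^{-3L/2+12+o(1)},\qquad \varepsilon^*_\nabla=n^{-L/2+o(1)}.$$

*(b) If $d\le(c\log n)^L$, then $\varepsilon^*=\varepsilon^*_\nabla=0$ for large $n$.*

The rate is not an effect of locality. The next target needs only one layer of $2d$ ReLUs when there are no crashes.

**Theorem 2.** *Let $f(x)=\|x\|_1$, with $x$ uniform on $[-1,1]^d$, and allow all networks of D1.*

*(a) Under A1, if $d\ge(C\log n)^{L+1}$, the optimal error of ReLU networks lies between $n^{-3L/2-2}$ and $n^{-3L/2+14}$ for large $n$.*

*(b) Let $d\to\infty$ and $n=d^a$, where $a\ge a_0(p)$ is a fixed integer. The least depth at which a ReLU network satisfies $\mathbb P\{F=f\}\ge1-\delta$ is $(1+o(1))\log d/\log\log d$. The lower bound holds for every Lipschitz activation.*

## 6 An Algorithm for Reaching the Optimal Rate

The error in P5 is $\sum_i\rho_ix_i$, and each $\rho_i$ is determined by counts of surviving copies. The network can measure these counts. It can then compute its own error from the digits of $x$ and cancel it.

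**Algorithm 1.** Let $\ell=L-8$ and $B=n^{1-o(1)}$.

1. Run $\ell$ rounds of P5, obtaining $S=\sum_i(1-\rho_i)x_i$.
2. In the same layers, record the survivor counts in binary.
3. In the same layers, use P6 to read $\tilde x_i=B^{-\ell}\lfloor B^\ell x_i\rfloor$.
4. In the remaining layers, compute $S+\sum_i\rho_i\tilde x_i$ exactly.

The remaining error is $\sum_i\rho_i(x_i-\tilde x_i)\le n^{-\ell/2-\ell+o(1)}$.

## 7 Conclusion

With median aggregation, depth improves precision by $n^{3/2}$ per layer in value, up to a bounded offset in the exponent, and by $n^{1/2}$ per layer in gradient. We have not determined the offset. The results are asymptotic and assume exact arithmetic. P4 and P5 use weights of moderate size, but P6 uses extremely large ones. Whether ReLU networks with polynomially bounded weights attain the slope $3/2$ remains open.

---

# Supplementary Material

## S1 The Hardness of Precision

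We use two published results.

- **Sign patterns [8].** A list of $N\ge k$ real polynomials of degree at most $D$ in $k$ variables realizes at most $(8eDN/k)^k$ sign patterns in $\{-,0,+\}^N$.
- **Convex concentration [9].** Let $Z$ be a convex 1-Lipschitz function of independent $[0,1]$-valued variables, with median $\mu$. Then $\mathbb P\{|Z-\mu|\ge u\}\le4e^{-u^2/4}$.

Step 1 below uses the volume-sampling identity of [10, 11]. Step 3 follows the distance argument of [12].

**Proof of P1.** The claim is trivial if $\operatorname{dist}_{\kappa k}(g)=0$. It is also trivial if $k>n$, since each $h_j$ lies in the span of $g$. Otherwise, rescale $\tau$ and $g$ so that $\operatorname{dist}_{\kappa k}(g)=3\sqrt{n\kappa k}$. We bound $\mathbb P\{\operatorname{dist}_k(h)\le1\}$. Put $r=\kappa k/2$.

Fix a set $S$ of $k$ rows of $W$. For $\lambda\in\mathbb R^S$, let $V=V(\lambda)$ be the $d\times n$ matrix with columns $v_i=(\sum_{j\in S}\lambda_jW^{ji})g_i$. Then $\sum_{j\in S}\lambda_jh_j=Vs$. Call $\lambda$ *feasible* if $\|Vs-\tau\|\le1$ for at least one $s\in\{0,1\}^n$. This is a deterministic property. Put
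$$Q=(I+VV^\top)^{-1},\qquad P=V^\top QV,\qquad Z_\lambda(s)=\|Q^{1/2}(Vs-\tau)\|.$$
Both $Q^{1/2}$ and $Q^{1/2}V$ have operator norm at most 1.

*Step 1: every feasible $\lambda$ has $\operatorname{tr}P>r$.* Let $G=V^\top V$, so that $P=G(I+G)^{-1}$. Draw $J\subseteq\{1,\dots,n\}$ with probability $\det G_J/\det(I+G)$, where $G_J$ is the principal submatrix. Differentiating $\det(I+tG)=\sum_Jt^{|J|}\det G_J$ at $t=1$ gives $\mathbb E|J|=\operatorname{tr}P$.

Let $d_i(J)$ be the distance from $v_i$ to the span of $\{v_j:j\in J\}$. For $i\notin J$ we have $d_i(J)^2\det G_J=\det G_{J\cup\{i\}}$. Summing over $i$ and $J$ gives $\mathbb E\sum_id_i(J)^2=\mathbb E|J|$.

If $\operatorname{tr}P\le r$, some $J$ therefore satisfies $|J|+\sum_id_i(J)^2\le\kappa k$. Feasibility and Cauchy–Schwarz then give
$$\operatorname{dist}_{\kappa k}(g)\le1+\sum_id_i(J)\le1+\sqrt{n\kappa k},$$
a contradiction.

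*Step 2: few values of $\lambda$ need to be tested.* Let $\Gamma(\lambda)$ be the Gram matrix of $Q^{1/2}v_1,\dots,Q^{1/2}v_n,Q^{1/2}\tau$. The first $n$ vectors have norm at most 1. For feasible $\lambda$, the last has norm at most $1+\sqrt n$, so all entries of $\Gamma$ lie in $[-4n,4n]$.

By Cramer's rule, each entry is a ratio of polynomials in $\lambda$ of degree at most $2d\le2n$, with positive denominator $\det(I+VV^\top)$. Compare each entry with each multiple of $(n+1)^{-2}$ in $[-4n,4n]$. These comparisons are the signs of $n^{O(1)}$ polynomials. By [8], they have at most $n^{C_0k}$ joint outcomes, for an absolute constant $C_0$.

Choose one feasible representative of each outcome that has one. If $\lambda'$ represents a feasible $\lambda$, their Gram matrices differ entrywise by at most $(n+1)^{-2}$. Since $Z_\lambda(s)^2$ is the quadratic form of $\Gamma(\lambda)$ at $(s,-1)$,
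$$|Z_\lambda(s)^2-Z_{\lambda'}(s)^2|\le1\qquad\text{for all }s\in\{0,1\}^n.$$
Thus, if $\|V(\lambda)s-\tau\|\le1$ for some $\lambda$, then $Z_{\lambda'}(s)\le\sqrt2$ for some representative $\lambda'$.

*Step 3: each representative is unlikely to succeed.* The function $Z=Z_{\lambda'}$ is convex and 1-Lipschitz. By independence and Step 1, $\mathbb EZ^2\ge pq\operatorname{tr}P\ge pqr$. Integrating the tail bound of [9] gives $\mathbb E(Z-\mu)^2\le16$, so $\mu\ge\sqrt{pqr}-4$. When $pqr\ge144$, it follows that
$$\mathbb P\{Z\le\sqrt2\}\le4e^{-(\sqrt{pqr}-6)^2/4}\le4e^{-pqr/16}.$$

A union bound over $S$ and the representatives gives $4n^{(C_0+1)k}e^{-pq\kappa k/32}$. This is at most $n^{-3}$ when $\kappa_0$ is large. ∎

**Proof of P2.** There are finitely many crash patterns. By Rademacher's theorem, at almost every $x$ all pre-activations and activations are differentiable for all patterns. Fix such an $x$.

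Let $h_l$ be the family of gradients of the pre-activations of layer $l$. Thus $h_1$ consists of the rows of $W_1$, and $h_{L+1}$ of the $\nabla o_j$. Let $g_l$ be the family of gradients of the activations, before layer $l$ crashes. Pad all families with zeros to size $n$.

Since $\varphi$ is Lipschitz, the derivative of $\varphi\circ z$ vanishes in every direction in which that of $z$ does. So $g_l^i$ is a multiple of $h_l^i$, and $\operatorname{dist}_k(g_l)\ge\operatorname{dist}_k(h_l)$.

Moreover, $h_{l+1}^j=\sum_iW_{l+1}^{ji}s_l^ig_l^i$, and $g_l$ depends only on $s_1,\dots,s_{l-1}$. Condition on these and apply P1 with $k=\kappa^{L-l}$. With probability at least $1-Ln^{-3}$, the resulting inequality holds for every $l\le L$. Chaining these inequalities gives the factor $\prod_{j=1}^L(9n\kappa^j)^{-1/2}=\eta$. ∎

**Proof of P3.** The rows of $W_1$ are multiples of coordinate vectors. The span of fewer than $d$ of them is at distance at least 1 from $\nabla f=(1,\dots,1)$. So P2 gives the first claim.

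For the second, we count linear pieces as in [13]. Fix the crashes and a line parallel to axis $i$. Each layer cuts an interval on which the previous layer is affine into at most $1+(m-1)n\le mn$ intervals. So $o_j-f$ has at most $(mn)^L$ pieces on the line.

On a piece whose slope is at least $\eta/\sqrt d$ in absolute value, the set where $|o_j-f|\le\varepsilon$ has length at most $2\varepsilon\sqrt d/\eta$. A gradient of norm at least $\eta$ has such a slope along some axis. Fubini's theorem and a union bound over $i\le d$ and $j\le n$ finish the proof, with a factor 2 to spare. ∎

## S2 Computing With Crashing Neurons

### S2.1 Gates

Every wire has $T$ copies unless we specify more. Except in P4 and T2(b), we take $T=\lceil24q^{-1}\log n\rceil$. Sums over a copy index $t$ run over $t\le T$ by default.

Suppose that a wire carries $u$. Given $x$ and the earlier layers, its copies after the crashes are $Y_t=\sigma_tu$, with independent $\sigma_t\sim\mathrm{Be}(q)$. Any affine function of copies is a valid pre-activation for the next layer. Put
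$$Y_t^*=Y_t-\sum_{t'<t}Y_{t'}.$$
Then $Y_t^*=u$ at the first surviving index, and $Y_t^*\le0$ at every other index.

We assume below that one of the first $T$ copies of each wire survives. This fails with probability $p^T\le n^{-24}$ per wire. Each formula describes one copy of an output wire. The constant $A_l=(L+1-l)d$ is the *offset* of layer $l$.

**Relay.** The sum $\sum_t[Y_t^*]_+$ carries $u$ to the next layer.

**Subtractor.** Suppose that the wire has $R\ge T$ copies, of which $K$ survive. Their total is $Z=Ku$. For a constant $\gamma\ge0$, the sum $\sum_t[\gamma Y_t^*-Z]_+$ carries $[\gamma-K]_+u$.

**Adder.** Suppose that $b$ wires of layer $l$ carry $A_l+u_1,\dots,A_l+u_b$. Let $E$ be an affine function of that layer, possibly zero. Assume that $u_i\ge0$, $E\ge0$ and $v=E+\sum_iu_i\le d$. For each tuple of positive integers with $t_1+\dots+t_b\le T$, form
$$z_{t_1\dots t_b}=\sum_i(Y^*_{i,t_i}-A_l)+E+A_{l+1}.$$
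For the tuple of first survivors, this equals $A_{l+1}+v$. For any other tuple, one summand is at most $-A_l$, so $z\le d-A_l+A_{l+1}=0$.

Hence $\sum[z]_+$ carries $A_{l+1}+v$, provided that the first surviving indices sum to at most $T$. If $qT\ge2b$, this fails with probability
$$\mathbb P\{\mathrm{Bin}(T,q)<b\}\le e^{-qT/8}.$$
Each copy uses $\binom Tb\le\min(2^T,T^b)$ neurons.

When $l=L$, we use the forms $z$ as readouts and add $\binom Tb-1$ constant readouts equal to $d$. Since $A_{L+1}=0$ and $0\le v\le d$, the median is $v$.

**Priority gate.** Suppose that wires $Y_j$ carry $u_0,\dots,u_N\ge0$, not all zero, and let $j^*$ be the last index with $u_j>0$. Given constants $h_j\ge0$, two layers produce a wire carrying $h_{j^*}$. The first layer has the wires
$$Y'_j:\qquad\Big[\sum_tY_{j,t}-H\sum_{j'>j}\sum_tY_{j',t}\Big]_+.$$
For large $H$, only wire $j^*$ is positive. The second layer is
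$$\sum_jh_j\Big[1-H'\sum_{j'\ne j}\sum_tY'_{j',t}\Big]_+.$$
For large $H'$, only neuron $j^*$ is nonzero, and it equals 1.

Here "large" means larger than a finite random variable determined by the preceding layers. We fix these constants layer by layer, so that each is too small with probability at most $n^{-3}$. The gate has width $(N+1)T$.

### S2.2 Proofs

**Proof of P4.** Let $b=\lceil d^{1/L}\rceil$ and $T=\lceil8q^{-1}(b+\log(dL/\delta))\rceil$. Layer 1 carries the values $A_1+x_i$. Combine them by a tree of adders with fan-in at most $b$ and $L$ levels, whose last level consists of readouts.

There are at most $dL$ adders, and each fails with probability at most $\delta/(dL)$. The nonzero neuron of each copy is determined by the crashes alone, so the success event does not depend on $x$. The width is at most $dT2^T$. ∎

**Proof of P5.** Put
$$R=\lfloor n/(2dT)\rfloor,\qquad\omega=\sqrt{2R\log n},\qquad R'=\lceil qR+\omega\rceil+1 .$$
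Layer $l$ carries residuals $u_{il}$, with $R$ copies each, and an accumulator $A_l+S_l$. Initially $u_{i1}=x_i$ and $S_1=0$.

Let $K_{il}$ count the surviving copies of $u_{il}$, let $Z_{il}=K_{il}u_{il}$ be their total, and put $k_{il}=R'-K_{il}$. By Hoeffding's inequality, $1\le k_{il}\le2\omega+2$ except with probability $2n^{-4}$.

A subtractor with $\gamma=R'$, scaled by $1/R'$, gives
$$u_{i,l+1}=u_{il}\,k_{il}/R'.$$
An adder with $b=1$ and $E=\sum_iZ_{il}/R'$ gives
$$S_{l+1}=S_l+\sum_i(u_{il}-u_{i,l+1}).$$
Thus $S_l+\sum_iu_{il}=f(x)$ throughout, which also verifies the range condition of the adder. After $\ell$ rounds,
$$S_{\ell+1}=\sum_i(1-\rho_i)x_i,\qquad\rho_i=\prod_{l=1}^{\ell}\frac{k_{il}}{R'}\le\Big(\frac{2\omega+2}{qR}\Big)^{\ell}.\tag{1}$$

Take $\ell=L$, with the last adder used as readouts. Since $R=n^{1-o(1)}$, the bound on $\rho_i$ follows. The width is at most $dTR+T^2\le n$, and the failure probabilities sum to $o(1)$.

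For $x\in(0,1]^d$, induction over the layers shows that the crashes alone determine the nonzero neuron of each copy. So they also determine the success event and the $\rho_i$. ∎

**Proof of P6.** Define $w_1=x$, $j_l=\lfloor Bw_l\rfloor$ and $w_{l+1}=Bw_l-j_l$. The $j_l$ are the base-$B$ digits of $x$. Put $\theta=1/n$. Each $w_l$ is uniform, so with probability $1-O(1/n)$ we have $w_l\in[\theta,1-2\theta]$ for all $l\le\ell+1$. Assume this.

Let $M$ be a parameter. In the induction below, implied constants may depend on $B,T,\theta,\ell$, but not on $M$, $x$ or the crashes. We show that layer $l$ has copies $a_t,a'_t\ge0$, for $t\le T$, whose values after the crashes are
$$a_t=\lambda\big(\sigma_tw_l+O(1/M)\big),\qquad a'_t=\lambda\big(\sigma'_t(w_l+\theta)+O(1/M)\big).\tag{2}$$
Here $\lambda>0$ is determined by $x$ and the earlier layers. Given these, the $\sigma_t,\sigma'_t$ are independent $\mathrm{Be}(q)$ variables. At layer 1, wires carrying $x$ and $x+\theta$ satisfy (2) with $\lambda=1$.

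For each triple $\pi=(t,t',j)$ with $t,t'\le T$ and $0\le j<B$, put $\nu(\pi)=B(t+t')+j$ and
$$z_\pi=Ba_t-j\,\frac{a'_{t'}-a_t}{\theta}-\frac{4B}{\theta^2}\Big(\sum_{r<t}a_r+\sum_{r<t'}a'_r\Big),\qquad z'_\pi=z_\pi+a'_{t'}-a_t .$$
Layer $l+1$ has $T$ copies of each of the sums
$$\sum_\pi M^{\nu(\pi)}[z_\pi]_+,\qquad\sum_\pi M^{\nu(\pi)}[z'_\pi]_+ .$$

Let $t_0,t'_0$ be the first indices with $\sigma_{t_0}=1$ and $\sigma'_{t'_0}=1$. They exist except with probability $2p^T$. Put $\pi_0=(t_0,t'_0,j_l)$. For large $M$, there are four cases.

1. If $\pi=\pi_0$, then $z_\pi=\lambda(w_{l+1}+O(1/M))$ and $z'_\pi=\lambda(w_{l+1}+\theta+O(1/M))$. Both are positive.
2. If $(t,t')=(t_0,t'_0)$ and $j>j_l$, both forms are at most $\lambda(w_{l+1}-1+\theta+O(1/M))<0$.
3. If $t>t_0$ or $t'>t'_0$, the last term of $z_\pi$ subtracts at least $\lambda(4B/\theta-O(1/M))$. The other terms of either form total at most $\lambda(3B/\theta+O(1/M))$. Both forms are negative.
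4. In all other cases, $\nu(\pi)<\nu(\pi_0)$ and both forms are $O(\lambda)$.

So (2) holds at layer $l+1$ with scale $\lambda M^{\nu(\pi_0)}$. The new $\sigma_t,\sigma'_t$ are the survival indicators of the neurons indexed by $\pi_0$. Fix $M$ large enough for all $\ell$ steps.

For each $\pi$, the $T$ neurons $[z_\pi]_+$ form a wire. Order these wires by $\nu$, breaking ties arbitrarily. By the four cases, $\pi_0$ is the last positive one. Priority gates therefore deliver the complemented bits of $j_l$ at layer $l+3$, and relays carry them to layer $\ell+3$. The width is $O(\ell BT^3\log B)$, and the failure probabilities sum to $O(1/n)$. ∎

## S3 Analysis of Algorithm 1

Assume $L\ge9$ and put $\ell=L-8$. Let $R=B\le n$ be a power of two, to be fixed below with $R=n^{1-o(1)}$. Define $\omega$ and $R'$ from $R$ as in P5. Then $R'\le R$ for large $n$.

**Layers $1$ to $\ell+3$.** Run $\ell$ rounds of the construction in P5, so that (1) holds. Adders with $b=1$ then carry the accumulator to layer $\ell+7$.

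For each $i$ and $l\le\ell$, apply further subtractors to the wire $u_{il}$, with $\gamma=R'+1-j$ for $0\le j\le R'$. They carry $[k_{il}+1-j]_+u_{il}$. Since $u_{il}>0$ almost surely, the last positive one has index $k_{il}$. Priority gates and relays deliver the complemented bits of $k_{il}$ at layer $\ell+3$.

In parallel, P6 delivers the complemented bits of $X_i=\lfloor B^\ell x_i\rfloor$ at that layer.

**Layer $\ell+4$.** Expanding all factors in binary gives
$$\sum_i\rho_i\tilde x_i=(R'B)^{-\ell}\sum_iX_i\prod_{l=1}^{\ell}k_{il}=(R'B)^{-\ell}\sum_e2^eC_e .$$
Here a *monomial* is a product of one bit from each of $X_i,k_{i1},\dots,k_{i\ell}$, for some $i$. The integer $C_e$ counts the monomials that equal 1 and whose bit positions sum to $e$. There are $O(\log n)$ exponents $e$, and at most $N=d\cdot O((\log n)^{\ell+1})=n^{o(1)}$ monomials.

A monomial equals $[1-\Sigma]_+$, where $\Sigma$ is the total of all copies of the complements of its bits. We give each monomial $R_0=\lceil32q^{-2}N\log n\rceil$ copies.

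**Layers $\ell+5$ to $\ell+7$.** Let $Z_e$ be the total of the copies of all monomials with exponent $e$. Given the earlier layers, $Z_e\sim\mathrm{Bin}(C_eR_0,q)$. By Hoeffding's inequality, $|Z_e/(qR_0)-C_e|<1/4$ except with probability $2e^{-q^2R_0/(8N)}\le2n^{-4}$.

Among the wires
$$\big[Z_e/(qR_0)-j+\tfrac12\big]_+,\qquad0\le j\le N,$$
the last positive one then has index $C_e$. A priority gate produces a wire carrying $A_{\ell+7}+(R'B)^{-\ell}2^eC_e$.

**Layer $\ell+8$ and the readouts.** There remain $O(\log n)$ wires, including the accumulator. Without their offsets, they are nonnegative and sum to
$$S_{\ell+1}+\sum_i\rho_i\tilde x_i\le f(x)\le d.$$
Two levels of adders with fan-in $b=O(\sqrt{\log n})$ make this sum the output. Each copy uses at most $T^b=n^{o(1)}$ neurons.

**Resources and error.** Every layer has at most $R\cdot n^{o(1)}$ neurons, where the second factor is bounded independently of $R\le n$. We can thus choose $R=n^{1-o(1)}$ so that the width is at most $n$.

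The $d$ uses of P6 fail with total probability $O(d/n)$. There are $O(n)$ other failure events, each of probability $O(n^{-3})$. So with probability $1-o(1)$, by (1),
$$0\le f-F=\sum_i\rho_i(x_i-\tilde x_i)\le d\Big(\frac{2\omega+2}{qRB}\Big)^{\ell}=n^{-3(L-8)/2+o(1)}.\tag{3}$$

## S4 The Optimal Rate

**Proof of T1.** Choose $C$ so that $C\log n>\kappa$. Under A1, $\eta=n^{-L/2-o(1)}$. The second claim of P3, with $m=2$, gives $\varepsilon^*\ge n^{-3L/2-1-o(1)}$.

Two Lipschitz functions have the same gradient almost everywhere on the set where they agree. So $\nabla F$ is almost everywhere one of the $\nabla o_j$, and the first claim of P3 gives $\varepsilon^*_\nabla\ge\eta$ for large $n$.

P5 gives $\varepsilon^*_\nabla\le\sqrt d\,n^{-L/2+o(1)}$. For $L\ge9$, the upper bound on $\varepsilon^*$ is (3). For $L\le8$, the zero network suffices, since its error is at most $d=n^{o(1)}$.

Part (b) follows from P4 for small enough $c$, because $d^{1/L}\le c\log n$ and $\log(dL/\delta)=o(\log n)$. ∎

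**Proof of T2.** *Lower bounds.* Now $\tau=\nabla f$ is uniform on $\{\pm1\}^d$. Suppose that $d\ge\kappa^{L+1}$, and put $K=\kappa^L$.

Let $U$ be a subspace of dimension at most $K$. Its unit sphere has a $\frac12$-net of at most $5^K$ points. If $\tau$ is within distance 1 of $U$, its projection on $U$ has norm at least $\sqrt{d-1}$. Some net point $u$ then has $\langle\tau,u\rangle\ge\frac12\sqrt{d-1}$. Hoeffding's inequality and a union bound give
$$\mathbb P\{\operatorname{dist}_K(\text{rows of }W_1)\le1\}\le(5n)^Ke^{-(d-1)/8}.$$
We may take $\kappa\ge16\log(5n)$. Then $(5n)^K\le e^{d/16}$, and this probability is $o(1)$.

By P2, with probability $1-o(1)$ every readout has gradient error at least $\eta$. The piece count in the proof of P3 applies, with one extra breakpoint for $f$, and gives the lower bound in (a).

For (b), the event $F=f$ implies, up to a null set, that some readout has zero gradient error. It therefore has probability $o(1)$ whenever $d\ge\kappa^{L+1}$. Since $\kappa=\Theta(\log d)$, exactness requires
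$$L+1>\frac{\log d}{\log\kappa}=(1-o(1))\frac{\log d}{\log\log d}.$$

*Upper bounds.* The first layers of our local networks consist of constants and of wires carrying $x_i+A$, for constants $A\ge0$. We produce $|x_i|+A$ in two layers instead. Layer 1 has wires $Y^\pm$ carrying $A+1\pm x_i$ and wires $N^\pm$ carrying $[\pm x_i]_+$. At layer 2, take
$$\sum_\pm\sum_t\Big[(Y^\pm_t)^*-1-H\sum_{t'}N^\mp_{t'}\Big]_+ .$$
Almost surely $x_i\ne0$. For $H$ large, in the sense of S2.1, the terms whose sign is opposite to that of $x_i$ vanish. The others carry $|x_i|+A$.

The $|x_i|$ are independent and uniform on $[0,1]$. So the local constructions apply, with one more layer and a factor $O(T)$ in width.

For (a), equation (3) gives the exponent $-3(L-9)/2+o(1)\le-3L/2+14$. The zero network again covers $L\le9$.

For (b), use P4 with $\delta/2$ and depth $\lceil\log d/\log\log d\rceil$. Then $T=O_p(\log d)$ for large $d$, and the width is $d^{O_p(1)}$. The $O(d)$ new wires fail with total probability $O(dp^T+dn^{-3})=o(1)$. ∎
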